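# Byzantine Ranking from Arbitrary Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider ranking $n$ objects from $N$ pairwise votes when the learner has no say in who compares what. Good voters follow the Bradley–Terry–Luce (BTL) model. Up to $F$ Byzantine voters know everything and collude. The comparison graph and the ballots are arbitrary. We assume only that good voters cast a majority, by a constant margin, of the votes across every cut.

We give a deterministic polynomial-time algorithm whose average error on the compared pairs is $\tilde O(\sqrt{(n+F)/N})$ on every graph. Each Byzantine voter therefore costs about as much as one extra object, even when the Byzantine voters together cast 49% of the votes. A second algorithm recovers the scores on expanders with error $O(\sqrt{(n+F)/N})$, and is consistent on every graph as soon as $N/(n+F)\to\infty$. We prove a matching lower bound.

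## 1 Introduction

Rankings are often computed from a log of pairwise votes. The voters in such a log differ greatly. One compares a single pair, another compares thousands, and each picks the objects they know. Some may be trying to manipulate the outcome.

Datar, Rajkumar and Augustine [1] introduced Byzantine voters into the BTL model. They showed that Rank-Centrality [2] suffers constant error against them, and that checking each voter's answers as a whole restores consistency. Their algorithms must dictate the ballots. The graph is Erdős–Rényi, and for each object a random panel of $\Omega(\log n)$ voters answers an identical list of questions. As they point out, real datasets rarely have this form.

Without such panels, it is unclear what a voter should be checked against. Two voters may share no pair, and a ballot may be too short to determine any score. We show that, up to logarithmic factors, this makes no difference to the worst-case rate.

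### 1.1 Overview of our Results

Assume that the weights have bounded ratio and that good voters cast at least 51% of the votes across every cut.

**Theorem 1 (Informal).** For every comparison graph and every collection of ballots, a polynomial-time algorithm estimates the score differences of the compared pairs with average error $\tilde O(\sqrt{(n+F)/N})$.

**Theorem 2 (Informal).** On expanders, a polynomial-time algorithm estimates the scores with root-mean-square error $O(\sqrt{(n+F)/N})$. On every graph, average error $o(1)$ is attainable whenever $N/(n+F)\to\infty$.

**Theorem 3 (Informal).** Every regular graph carries ballots on which all algorithms have error $\Omega(\sqrt{(n+F)/N})$.

The number of good voters does not appear, and each of them may cast just one vote. Our algorithms never remove a voter. They first replace every vote by an estimate of the score difference behind it. These estimates are accurate on the good votes, although we never learn which votes those are. A linear program then uses the majority condition to turn them into scores.

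### 1.2 Related Works

The closest work is [1], which we compare with in Section 3.5. Agarwal et al. [3] corrupt edges rather than voters and relate identifiability to a condition on cuts. Our majority condition is modelled on theirs. Their efficient algorithms are for random graphs with many votes per edge. Suh, Tan and Zhao [4] treat adversaries who vote with reversed probabilities. Semi-random models [5, 6] allow adversarial graphs but keep all votes honest. Steinhardt, Valiant and Charikar [7] handle adversarial raters under a random assignment.

That grouping data by source limits an adversary is the theme of learning from untrusted batches [8, 9]. There the good batches have essentially the same distribution, whereas our ballots need have nothing in common. Chen et al. [10] allow arbitrary regression designs, with responses corrupted individually at random. In that model the error cannot vanish at a constant corruption rate.

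We borrow several ideas. Charikar, Steinhardt and Valiant [11] fit one parameter per data point inside a shared ellipsoid and shrink the radius iteratively. Spreading a relaxed solution over all samples comes from list-decodable regression [12, 13]. Our relaxation has the form of Raghavendra's basic semidefinite program [14]. We also use proportional fairness [15], matrix multiplicative weights [16] and expander decomposition [17].

## 2 Problem Setting

There are $n\ge2$ objects with weights $e^{\theta_i}$, where $\theta\in[0,\beta]^n$ and $\beta=\log b$. Thus $b$ bounds the ratio of two weights.

The comparison graph is a multigraph with edge multiset $E$, where $|E|=N$, and degrees $d_i\ge1$. Each edge is one vote and belongs to one of $K\le N$ voters. The edges of a voter form its *ballot*. The ballots are arbitrary but fixed before voting. For $x\in\mathbb R^n$ and $e=(i,j)$, write $x_e=x_i-x_j$.

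Let $\sigma(t)=1/(1+e^{-t})$. Independent votes $y_e^*\sim\mathrm{Bernoulli}(\sigma(\theta_e))$ are drawn, and we put $\xi_e=y_e^*-\sigma(\theta_e)$. The adversary sees $\theta$ and all the votes. It then declares at most $F$ voters Byzantine, where $1\le F\le N$, and rewrites their votes. The learner sees the ballots and the resulting votes $y_e$.

Let $\partial A$ denote the votes with exactly one endpoint in $A$. The only other restriction on the adversary is the following, for some $\gamma\in(0,1]$.

**Cut majority.** For every $A\subseteq[n]$, at least $\frac{1+\gamma}{2}|\partial A|$ votes of $\partial A$ belong to good voters.

We use two error measures:
$$
\mathrm{err}_1(x)=\frac1N\sum_e|x_e-\theta_e|,\qquad
\mathrm{err}_2(x)=\min_{c\in\mathbb R}\Big(\frac1{2N}\sum_id_i(x_i-\theta_i-c)^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, $\mathrm{err}_1\le2\,\mathrm{err}_2$. The first controls the predicted win probabilities and makes sense on every graph. The second needs connectivity even without an adversary. We say that a graph has conductance at least $\phi$ if $|\partial A|\ge\phi\min(\sum_{i\in A}d_i,\sum_{i\notin A}d_i)$ for all $A$.

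The learner knows $b$, $F$, $\gamma$ and, where relevant, $\phi$. The letter $C$ denotes absolute constants. As usual, we treat convex programs of polynomial size as solved exactly.

Finally, let $\kappa=\sigma'(\beta)\ge1/(4b)$. Let $\psi$ equal $\sigma$ on $[-\beta,\beta]$ and continue with slope $\kappa$ outside. Then $\kappa\le\psi'\le1/4$ everywhere.

## 3 Results for Arbitrary Ballots

### 3.1 Denoising and Rounding

We merge the voters into $M=4F$ groups. Take a prime $P$ with $\max(K,M)<P\le2\max(K,M)$. Let $\mathcal H$ consist of the maps
$$v\mapsto((sv+t)\bmod P)\bmod M,\qquad 1\le s<P,\quad 0\le t<P.$$
Two distinct voters collide under at most a $1/M$ fraction of these maps [18].

Given $h\in\mathcal H$, call a group *clean* if it contains no Byzantine voter, and call its votes clean too. Each good vote is clean for at least $3/4$ of the maps.

A *denoiser* receives $h$, a current estimate $x$ and a bound $\Delta$ on its error. It returns a guess $f^h_e$ of $\theta_e$ for every vote.

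> **Algorithm 1: Denoise and Round** (parameters $\Delta_0\ge\Delta_*$)
>
> 1. Set $x\leftarrow0$ and $\Delta\leftarrow\Delta_0$.
> 2. While $\Delta>2\Delta_*$:
>    - Run the denoiser for each $h\in\mathcal H$, and set $f_e\leftarrow\operatorname{median}_hf_e^h$.
>    - Set $x\leftarrow\arg\min_{x\in[0,\beta]^n}\sum_e|x_e-f_e|$.
>    - Set $\Delta\leftarrow\sqrt{\Delta\Delta_*}$.
> 3. Return $x$.

At least half of the guesses $f_e^h$ are as far from $\theta_e$ as their median is. If $e$ is good, it is clean for at least a quarter of all maps while its guess is that far. Hence for $p\in\{1,2\}$,
$$
\sum_{e\text{ good}}|f_e-\theta_e|^p\le\frac4{|\mathcal H|}\sum_h\ \sum_{e\text{ clean for }h}|f^h_e-\theta_e|^p. \tag{1}
$$

The next lemma is the only place where cut majority is used.

**Lemma 4.** Let $\eta=(f_e-\theta_e)_{e\text{ good}}$, and let $x$ minimize $\sum_e|x_e-f_e|$ over $[0,\beta]^n$. Then
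$$N\,\mathrm{err}_1(x)\le2\|\eta\|_1/\gamma.$$
If the conductance is at least $\phi$, then also
$$2\sqrt N\,\mathrm{err}_2(x)\le4\|\eta\|_2/(\gamma\phi).$$

The proof is in Appendix A.1.

### 3.2 Ranking on Every Graph

**Theorem 5.** There is a deterministic polynomial-time algorithm such that, for all ballots and all $\theta$, the following holds with probability at least $1-\delta$. Against every adversary obeying cut majority, the output satisfies
$$
\mathrm{err}_1(x)\le\frac{Cb\log^2n}{\gamma^2}\sqrt{\frac{(n+F)\log(2N/\delta)}N}.
$$

The denoiser splits $E$ into layers whose components are expanders and treats each layer separately. Cut majority may fail inside a layer, so it is essential that the denoiser does not need it.

Fix $h$ and a layer $E'$ with $N'\ge1$ votes. In this subsection $d_i$ is the degree in $E'$, and isolated objects are ignored. Let $E_g$ be the votes of group $g$ in $E'$. Put
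$$
q_g=1+\sum_{(i,j)\in E_g}\Big(\frac1{d_i}+\frac1{d_j}\Big)+(n+M)\frac{|E_g|}{N'},\qquad R=2(n+M)\ge\sum_gq_g .
$$
Let $\mathcal A=N^{-1}\mathbb Z\cap[-2\beta,2\beta]$.

The program below relaxes a probability distribution over *explanations*. An explanation is a correction to $x$ with values in $\mathcal A$, together with a set of groups whose residuals look like noise after that correction.

> **Algorithm 2: Semidefinite Denoiser** (input $x$; parameters $\Lambda,\Gamma\ge1$)
>
> The variables are vectors $W_g$ and $U_{i,a}$ for $a\in\mathcal A$, and a nonnegative measure $\nu_e$ on $\mathcal A^2$ for each $e\in E'$. Write $w_g=\|W_g\|^2$ and $\mu_i(a)=\|U_{i,a}\|^2$.
>
> Maximize $\sum_gq_g\log(w_g+\frac1{2R})$ subject to:
>
> (i) $w_g\le1$. For each $i$, the vectors $U_{i,a}$ are orthogonal and $\sum_a\mu_i(a)=1$.
>
> (ii) For $e=(i,j)\in E_g$, the measure $\nu_e$ has mass $w_g$ and marginals $\langle W_g,U_{i,\cdot}\rangle$ and $\langle W_g,U_{j,\cdot}\rangle$.
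>
> (iii) $\sum_{i,a}d_i\mu_i(a)|a|\le\Lambda$.
>
> (iv) For all $\tau\in\mathbb R^M$ and all functions $m_i:\mathcal A\to\mathbb R$,
> $$\sum_g\tau_g\sum_{e=(i,j)\in E_g}\sum_{a,a'}\nu_e(a,a')\big(y_e-\psi(x_e+a-a')\big)\big(m_i(a)-m_j(a')\big)\le\frac\Gamma2\Big(\sum_gq_gw_g\tau_g^2+\sum_{i,a}d_i\mu_i(a)m_i(a)^2\Big).$$
>
> For $e\in E_g$, return $f_e=x_e+w_g^{-1}\sum_{a,a'}\nu_e(a,a')(a-a')$, or $x_e$ if $w_g=0$.

Constraint (iv) says that a quadratic form in $(\tau,m)$ is nonnegative. Its coefficients are linear in $\nu$ and in the Gram matrix of the vectors, so it is a single semidefinite constraint.

#### 3.2.1 Analysis

Let $\chi_e=\mathbf e_i-\mathbf e_j$ for $e=(i,j)$. Define the noise matrix $H(\xi)$ by
$$H(\xi)_{gi}=(q_gd_i)^{-1/2}\sum_{e\in E_g}\xi_e\chi_e(i).$$

**Lemma 6.** Suppose $\|H(\xi)\|\le\Gamma-1$. Suppose also that $\theta_e=x_e+v_e$ on $E'$ for some $v\in[-2\beta,2\beta]^n$ with $\sum_id_i|v_i|\le\Lambda$. Then Algorithm 2 satisfies
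$$
\sum_{e\in E'\text{ clean}}|f_e-\theta_e|\le5\big(\Gamma\Lambda\sqrt{RN'}/\kappa\big)^{1/2}.
$$

*Proof Sketch.* The true explanation is feasible, so the logarithmic objective forces $\sum_{g\text{ clean}}q_g/w_g\le2R$. This bounds the total cost of conditioning each clean group on being explained. We then test both the relaxed residuals and the true noise against the signed square root of the error. The squared norm of this test is an $\ell_1$ norm, which is what Lemma 4 controls on every graph. ∎

The full proofs of Lemma 6 and Theorem 5 are in Appendix A.2.

### 3.3 Spectral Ranking without Logarithms

**Theorem 7.** Let $\rho^2=n+4F+4\log(3/\delta)$. There are deterministic polynomial-time algorithms with the following guarantees. Each holds with probability at least $1-\delta$, against every adversary obeying cut majority.

(a) If the conductance is at least $\phi$, then $\mathrm{err}_2(x)\le Cb\,(\gamma\phi)^{-2}\sqrt{\rho^2/N}$.

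(b) On every graph, $\mathrm{err}_1(x)\le Cb\,\gamma^{-1}(\rho^2/N)^{1/4}$.

Here we work with the whole graph. Let $D=\operatorname{diag}(d_i)$ and $c_e=(2D)^{-1/2}\chi_e$, so that $\sum_ec_ec_e^\top\preceq I$. Let $E_g$ be all the votes of group $g$, and now put $q_g=1+\sum_{e\in E_g}\|c_e\|^2$. Then $\sum_gq_g\le\rho^2$.

> **Algorithm 3: Spectral Denoiser** (input $x,\Delta$)
>
> Put $\lambda=\rho\Delta$ and $T=\lceil2n\log n\rceil$. For $t=1,\dots,T$:
>
> 1. Let $V_t$ be $\exp(\frac1{2n}\sum_{t'<t}A_{t'})$ scaled to have trace 1. Put $S=\frac12V_t+\frac1{2n}I$.
> 2. For each group, find $z_g\in\mathbb R^n$ with
> $$r_g:=\sum_{e\in E_g}\big(y_e-\psi(x_e+\langle c_e,z_g\rangle)\big)c_e=\frac{q_g}\lambda S^{-1}z_g .$$
> 3. Put $s_g=\langle r_g,z_g\rangle\ge0$ and $A_t=\sum_gr_gr_g^\top/(q_g+\rho^2s_g/\lambda)$.
>
> For $e\in E_g$, return as $f_e$ the average over $t$ of $x_e+\langle c_e,z_g\rangle$.

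Step 2 is the optimality condition of a strongly convex ridge regression. All groups share the matrix $S$, which is learned from their residuals. The denominator in step 3 caps the influence of any one group on $S$.

**Lemma 8.** For each $h$ there is a random variable $Y_h\ge0$, depending only on $\xi$, with $\mathbb Ee^{Y_h/4}\le3$ and the following property. Whenever $\Delta\ge\max(2\sqrt N\,\mathrm{err}_2(x),\rho/\kappa)$, Algorithm 3 satisfies
$$
\sum_{e\text{ clean}}(f_e-\theta_e)^2\le228\rho\Delta/\kappa+Y_h/\kappa^2 .
$$

*Proof Sketch.* Multiplicative weights makes the residuals nearly uncorrelated with the true correction. It remains to show that the groups do not overfit. Matrix concentration would lose a logarithm here. We instead round the size of each $z_g$ to an integer and apply convex concentration to each integer profile. ∎

The full proofs of Lemma 8 and Theorem 7 are in Appendix A.3.

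### 3.4 An Impossibility Result and Optimality

A positive margin $\gamma$ is needed, by the argument of [1]. Hand the same ballots to two sets of $F$ voters who follow different weights. Every cut is then tied, and either set could be the good one. Our next result shows that the rate is also needed.

**Theorem 9.** Let $b\ge3$. Take any regular graph on $n$ objects with $N/3$ edges, split its edges in any way into $F$ ballots of equal size, and hand each ballot to three voters. For every algorithm there are a $\theta$ and an adversary corrupting at most one voter per triple such that
$$
\mathrm{err}_1(x)\ge C^{-1}\sqrt{(n+F)/N}
$$
with probability at least $1/10$.

This adversary obeys cut majority with $\gamma=1/3$. So for fixed $b\ge3$, $\gamma\le1/3$ and $\phi$, Theorem 7(a) is minimax optimal up to a constant, and Theorem 5 is minimax optimal up to logarithms. The condition $N/(n+F)\to\infty$ for consistency cannot be weakened.

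*Proof Sketch.* We couple the three ballots under two nearby score vectors so that at least one ballot always agrees. One corruption per triple then makes the two cases identical. See Appendix A.4. ∎

### 3.5 Comparison with Datar, Rajkumar and Augustine

In [1] the graph is $G(n,p)$, and at most $(1-\epsilon)K/2$ voters are Byzantine, fixed in advance. The learner assigns $k$ voters to each edge. For $np=\Theta(\log n)$, their fast algorithm needs $k=\Omega(\log n/\epsilon^2)$. Its relative error in the normalized weights $\tilde\pi$ is
$$O\Big(\max\Big\{\frac{\log n}k,\sqrt{\frac{\log\log n}{\log n}}\Big\}\Big).$$
They ask whether sub-logarithmic $k$ is possible. Their setting is a special case of ours.

**Corollary 10.** In that setting, let $\min(np,K)\ge C\epsilon^{-2}\log n$ and $1\le k\le\min(n,K)$. With probability $1-O(1/n)$, a polynomial-time learner outputs $\pi$ with
$$
\frac{\|\pi-\tilde\pi\|}{\|\tilde\pi\|}\le\frac{Cb^2}{\epsilon^2\sqrt{knp}} .
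$$

For fixed $b$ and $\epsilon$, this is the optimal order even with no adversary [2]. The proof is in Appendix A.5.

## 4 Conclusion and Further Work

Under a good majority on every cut, the worst-case error of Byzantine ranking is governed by $(n+F)/N$. It can be attained in polynomial time with no control over the ballots, up to a constant on expanders and up to logarithms in general.

We do not know whether the logarithms in Theorem 5 are necessary, and we have not optimized the dependence on $\gamma$, $\phi$ and $b$. The lower bound is a worst case over ballots, so particular ballots may allow smaller error. Our running times are large polynomials and we report no experiments. A fast version of Algorithm 3 would be valuable.

## A Appendix

### A.1 Rounding Analysis

For $u\in\mathbb R^n$, a set of votes $B$ and a continuous increasing function $m$,
$$
\sum_{(i,j)\in B}|m(u_i)-m(u_j)|=\int|B\cap\partial\{u>t\}|\,dm(t). \tag{2}
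$$
In particular, suppose a graph has conductance at least $\phi$ and $c$ is a degree-weighted median of $u$. Then
$$
\sum_e|u_e|\ge\phi\sum_id_i|u_i-c|. \tag{3}
$$

**Proof of Lemma 4.** Let $u=x-\theta$, and let $B$ be the set of good votes with $|u_e|\le|\eta_e|$. Fix $t$ and put $A=\{u>t\}$.

If $t\ge0$, lower $x$ slightly on $A$. If $t<0$, raise $x$ slightly outside $A$. Either move stays in $[0,\beta]^n$.

For a good vote in $\partial A\setminus B$, the term $|x_e-f_e|=|u_e-\eta_e|$ decreases at unit rate. Every other term of $\partial A$ increases at most at unit rate. By optimality, at most half of $\partial A$ consists of good votes outside $B$. Cut majority then gives $|B\cap\partial A|\ge\frac\gamma2|\partial A|$. By (2),
$$
\frac\gamma2\sum_{(i,j)\in E}|m(u_i)-m(u_j)|\le\sum_{(i,j)\in B}|m(u_i)-m(u_j)| .
$$
Taking $m(t)=t$ proves the first claim.

For the second, take $m(t)=(t-c)|t-c|$ with $c$ a degree-weighted median of $u$. Put $X^2=2\sum_id_i(u_i-c)^2$. By (3) applied to $m(u)$, the left side is at least $\gamma\phi X^2/4$. The right side is at most
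$$\sum_{e=(i,j)\in B}|\eta_e|\,(|u_i-c|+|u_j-c|)\le\|\eta\|_2X.$$
Since $X\ge2\sqrt N\,\mathrm{err}_2(x)$, the claim follows. ∎

### A.2 Semidefinite Denoiser Analysis

**Proof of Lemma 6.** Round $v$ toward zero to get $v^\circ\in\mathcal A^n$, and put $\xi^\circ_e=y^*_e-\psi(x_e+v_e^\circ)$. Then $|v_e-v^\circ_e|\le2/N$ and $|\xi_e-\xi^\circ_e|\le1/(2N)$. The coefficient of each $\xi_e$ in $H(\xi)$ is a matrix of norm at most 1. Hence $\|H(\xi^\circ)\|\le\Gamma$.

*Clean groups are covered.* Consider the one-dimensional vectors $W_g=\mathbf 1[g\text{ clean}]$ and $U_{i,a}=\mathbf 1[a=v_i^\circ]$, with $\nu_e$ a point mass of size $w_g$ at $(v^\circ_i,v^\circ_j)$. They satisfy (i)–(iii). They satisfy (iv) because $y_e=y^*_e$ on clean votes and $\|H(\xi^\circ)\|\le\Gamma$.

From now on the variables denote the optimal solution. The derivative of the objective toward the feasible point above is nonpositive, so
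$$
\sum_{g\text{ clean}}\frac{q_g}{w_g+1/(2R)}\le\sum_g\frac{q_gw_g}{w_g+1/(2R)}\le R .
$$
Since $q_g\ge1$, each clean group has $w_g\ge1/(2R)$. Using also $|E_g|\le2q_gN'/R$, we get
$$
\sum_{g\text{ clean}}\frac{q_g}{w_g}\le2R,\qquad\sum_{g\text{ clean}}\frac{|E_g|}{w_g}\le4N'. \tag{4}
$$

*The test.* Put
$$
\tau_g=\frac{\mathbf 1[g\text{ clean}]}{w_g},\qquad m_i(a)=\operatorname{sgn}(a-v_i^\circ)\,|a-v^\circ_i|^{1/2},\qquad X_i=\sum_am_i(a)U_{i,a},
$$
with $\tau_g=0$ for all groups that are not clean. By (4), (i) and (iii),
$$
\sum_gq_gw_g\tau_g^2\le2R,\qquad\sum_id_i\|X_i\|^2=\sum_{i,a}d_i\mu_i(a)m_i(a)^2\le2\Lambda. \tag{5}
$$

For a clean vote $e=(i,j)\in E_g$, let $\mathbb E_e$ denote expectation over $(a,a')\sim\nu_e/w_g$. Abbreviate $m=m_i(a)$, $m'=m_j(a')$ and $Z=a-a'-v^\circ_e$. In the rest of this proof, sums over $e$ range over clean votes.

Apply (iv) to $-\tau$ and $m$, and optimize their relative scale. With (5) this gives
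$$
-\sum_e\mathbb E_e\big[(y_e-\psi(x_e+a-a'))(m-m')\big]\le2\Gamma\sqrt{R\Lambda}.
$$
By (ii) and (5),
$$
\sum_e\xi_e^\circ\,\mathbb E_e[m-m']=\sum_{g,i}H(\xi^\circ)_{gi}\big\langle\sqrt{q_g}\,\tau_gW_g,\sqrt{d_i}\,X_i\big\rangle\le2\Gamma\sqrt{R\Lambda}.
$$
When we add these two inequalities, the votes $y_e$ cancel. Moreover $Z=m|m|-m'|m'|$ has the sign of $m-m'$, and $\psi'\ge\kappa$. Therefore
$$
\kappa\sum_e\mathbb E_e[Z(m-m')]\le4\Gamma\sqrt{R\Lambda}. \tag{6}
$$

*Conclusion.* By (i) and (ii),
$$\mathbb E_e|m|=\frac1{w_g}\Big\langle W_g,\sum_a|m_i(a)|U_{i,a}\Big\rangle\le\frac{\|X_i\|}{\sqrt{w_g}}.$$
Cauchy–Schwarz with (4) and (5) now gives
$$
\sum_e\mathbb E_e\big[|m|+|m'|\big]\le\sqrt{4N'}\sqrt{4\Lambda}. \tag{7}
$$
We have $|Z|\le|m-m'|(|m|+|m'|)$, and so $Z^2\le Z(m-m')\cdot(|m|+|m'|)$. By Cauchy–Schwarz, (6) and (7),
$$
\sum_e\mathbb E_e|Z|\le4\big(\Gamma\Lambda\sqrt{RN'}/\kappa\big)^{1/2}.
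$$
Finally, $|f_e-\theta_e|\le\mathbb E_e|Z|+2/N$. The quantity $(\Gamma\Lambda\sqrt{RN'}/\kappa)^{1/2}$ is at least 2, so it absorbs the rounding error. ∎

The layers come from a standard decomposition [17], which we include for completeness.

**Lemma 11.** In polynomial time, $E$ can be partitioned into layers $E^1,\dots,E^J$ with $1\le|E^l|\le2^{1-l}N$, such that each component of each layer has conductance at least $\phi_0=1/(64\log_2^2n)$.

**Proof.** Suppose some component has normalized spectral gap below $2\phi_0$. By Cheeger's inequality, a sweep of its second eigenvector finds a cut of conductance at most $2\sqrt{\phi_0}=1/(4\log_2n)$. Delete this cut. Charge its edges to the side with fewer vertices, in proportion to degree.

Repeat until no such component remains. Vertex $i$ is charged at most $\log_2n$ times, and at most $d_i/(4\log_2n)$ each time. So at most half of the edges are deleted. The surviving components have gap at least $2\phi_0$, hence conductance at least $\phi_0$. They form the first layer, and we recurse on the deleted edges. ∎

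**Proof of Theorem 5.** We use the matrix Hoeffding inequality [19, Theorem 1.3]. It concerns independent centered symmetric $r\times r$ matrices $X_e$ with $X_e^2\preceq B_e^2$ for fixed matrices $B_e$, and states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_eX_e\Big)\ge t\Big]\le r\exp\Big(-\frac{t^2}{8\|\sum_eB_e^2\|}\Big).$$

Apply this to the symmetric dilation of $H(\xi)$, for a fixed map and layer. The matrix $\sum_eB_e^2$ has two diagonal blocks. The group block is at most $I$, by the choice of $q_g$. The object block is at most the normalized Laplacian of the layer, hence at most $2I$. Set
$$\Gamma=1+4\sqrt{\log\big((n+M)|\mathcal H|J/\delta\big)}\le C\sqrt{\log(2N/\delta)}.$$
With probability at least $1-\delta$, we have $\|H(\xi)\|\le\Gamma-1$ for all maps and layers. This event involves neither the adversary nor the iterates. Assume it holds.

Run Algorithm 1 with
$$\Delta_*=\frac{280^2\,\Gamma\sqrt{RN}}{\kappa\phi_0\gamma^2},\qquad\Delta_0=\max(\beta N,\Delta_*).$$
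The denoiser is Algorithm 2, run on each layer with $\Lambda=\Delta/\phi_0$. We claim that $N\,\mathrm{err}_1(x)\le\Delta$ throughout. This holds at the start.

Suppose it holds before a round, and fix a layer. On each component, subtract from $\theta-x$ its degree-weighted median, and call the result $v$. Then $|v_i|\le2\beta$, and (3) gives $\sum_id_i|v_i|\le\Lambda$. So Lemma 6 applies.

Since $\sum_l|E^l|^{1/4}\le7N^{1/4}$, inequality (1) gives
$$\|\eta\|_1\le140\big(\Gamma\Lambda\sqrt{RN}/\kappa\big)^{1/2}.$$
By Lemma 4, the new $x$ has $N\,\mathrm{err}_1(x)\le\sqrt{\Delta\Delta_*}$, which proves the claim.

Each round halves $\log(\Delta/\Delta_*)$. The algorithm therefore stops after polynomially many steps with $\mathrm{err}_1(x)\le2\Delta_*/N$. ∎

### A.3 Spectral Denoiser Analysis

Fix $h$. For $\zeta\in\mathbb R^E$, write $G_g(\zeta)=\sum_{e\in E_g}\zeta_ec_e$.

**Lemma 12.** There is a random variable $Y\ge0$, depending only on $\xi$, with $\mathbb Ee^{Y/4}\le3$ and the following property. For every vector $\tau$ of $M$ positive integers we can write $\xi=\xi'+\xi''$, where
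$$\|\xi''\|^2\le Y+4\sum_g\tau_g$$
and
$$
\sum_g\tau_g|\langle G_g(\xi'),z\rangle|\le3\Big(\sum_gq_g\tau_g^2\Big)^{1/2}\|z\|\quad\text{for all }z. \tag{8}
$$

**Proof.** Fix $\tau$, and let $\mathcal K_\tau$ be the closed convex set of vectors $\xi'$ satisfying (8). Each $\xi_e$ has variance at most $1/4$, so for $\|z\|\le1$,
$$\sum_g\tau_g\,\mathbb E|\langle G_g(\xi),z\rangle|\le\|\tau\|_2/2.$$
The vectors $G_g(\xi)$ are independent. Let $\varepsilon_g$ be independent random signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz map $|\cdot|$ [20], gives
$$
\mathbb E\sup_{\|z\|\le1}\sum_g\tau_g|\langle G_g(\xi),z\rangle|\le\frac{\|\tau\|_2}2+2\,\mathbb E\Big\|\sum_g\varepsilon_g\tau_gG_g(\xi)\Big\|\le\frac32\Big(\sum_gq_g\tau_g^2\Big)^{1/2}.
$$
By Markov's inequality, $\Pr[\xi\in\mathcal K_\tau]\ge1/2$.

Talagrand's inequality [21] states that $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal K)^2/4)\le1/\Pr[\xi\in\mathcal K]$. It holds whenever $\mathcal K$ is convex and the coordinates of $\xi$ are independent and lie in intervals of length 1. Put
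$$Y=\max\Big\{0,\ \sup_\tau\Big(\operatorname{dist}(\xi,\mathcal K_\tau)^2-4\sum_g\tau_g\Big)\Big\}.$$
Then $\mathbb Ee^{Y/4}\le1+2\sum_\tau e^{-\sum_g\tau_g}=1+2(e-1)^{-M}\le3$. Take $\xi'$ to be the point of $\mathcal K_\tau$ nearest to $\xi$. ∎

**Proof of Lemma 8.** Let $Y_h=Y$ be given by Lemma 12. By hypothesis there is a vector $u$ with $\|u\|\le\Delta$ and $\theta_e=x_e+\langle c_e,u\rangle$ for all $e$. Also $\rho^2\le\kappa\lambda$.

*The matrices $A_t$ are small on average.* Step 2 gives $r_g^\top Sr_g=q_gs_g/\lambda$. Hence $\operatorname{tr}(A_tS)\le\sum_gq_g/\rho^2\le1$. It follows that $A_t\preceq2nI$ and $\operatorname{tr}(A_tV_t)\le2$.

We have $e^B\preceq I+2B$ for $0\preceq B\preceq I$. By the Golden–Thompson inequality, each step therefore multiplies $\operatorname{tr}\exp(\frac1{2n}\sum_{t'} A_{t'})$ by at most $1+2/n$. So
$$
\lambda_{\max}\Big(\frac1T\sum_tA_t\Big)\le4+\frac{2n\log n}T\le5. \tag{9}
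$$

*The error at one step.* Fix $t$. Write $g$ for the group of a vote $e$, and put
$$\mathcal E^2=\sum_{e\text{ clean}}\langle c_e,z_g-u\rangle^2,\qquad s=\sum_{g\text{ clean}}s_g.$$
Since $\psi'\ge\kappa$,
$$
\begin{aligned}
\kappa\mathcal E^2&\le\sum_{e\text{ clean}}\big(\psi(x_e+\langle c_e,z_g\rangle)-\psi(\theta_e)\big)\langle c_e,z_g-u\rangle\\
&=\sum_{e\text{ clean}}\xi_e\langle c_e,z_g-u\rangle+\sum_{g\text{ clean}}\langle r_g,u\rangle-s.
\end{aligned}\tag{10}
$$
By Cauchy–Schwarz and the definition of $A_t$,
$$
\sum_{g\text{ clean}}\langle r_g,u\rangle\le\sqrt{u^\top A_tu}\,\sqrt{\rho^2(1+s/\lambda)}\le\frac{\rho^2}\lambda u^\top A_tu+\frac{\lambda+s}4. \tag{11}
$$

For the noise term, let $\ell_g^2=z_g^\top S^{-1}z_g=\lambda s_g/q_g$. Put $\tau_g=1+\lfloor\ell_g/\Delta\rfloor$ for clean groups and $\tau_g=1$ for the others. Then
$$\sum_gq_g\tau_g^2\le2\rho^2(1+s/\lambda).$$
Split $\xi=\xi'+\xi''$ by Lemma 12 for this $\tau$.

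Let $\omega\sim\mathcal N(0,S)$, so that $\mathbb E\|\omega\|\le1$. For every vector $G$ and every clean group,
$$\langle G,z_g\rangle\le\ell_g\sqrt{G^\top SG}\le\Delta\tau_g\sqrt{\pi/2}\;\mathbb E_\omega|\langle G,\omega\rangle|.$$
Applying (8) to $\omega$ and to $u$ gives
$$
\sum_{e\text{ clean}}\xi'_e\langle c_e,z_g-u\rangle\le10\sqrt{\lambda(\lambda+s)}\le100\lambda+\frac{\lambda+s}4. \tag{12}
$$
Next, $\sum_g\tau_g\le\rho^2\sqrt{2(1+s/\lambda)}\le\kappa\sqrt{2\lambda(\lambda+s)}$. Hence
$$
\sum_{e\text{ clean}}\xi''_e\langle c_e,z_g-u\rangle\le\frac\kappa2\mathcal E^2+\frac{\|\xi''\|^2}{2\kappa}\le\frac\kappa2\mathcal E^2+\frac Y{2\kappa}+8\lambda+\frac{\lambda+s}4. \tag{13}
$$

Insert (11)–(13) into (10). The terms in $s$ have a nonpositive sum, so
$$
\frac\kappa2\mathcal E^2\le109\lambda+\frac Y{2\kappa}+\frac{\rho^2}\lambda u^\top A_tu .
$$
By (9), the last term averages to at most $5\lambda$ over $t$. Convexity of the square completes the proof. ∎

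**Proof of Theorem 7.** Let $\bar Y$ be the average of the $Y_h$. Jensen's inequality gives $\mathbb Ee^{\bar Y/4}\le3$. So $\bar Y\le4\log(3/\delta)\le\rho^2$ with probability at least $1-\delta$. On this event, Lemma 8 and (1) give
$$\|\eta\|_2^2\le916\rho\Delta/\kappa\tag{14}$$
in every round in which the hypothesis of Lemma 8 holds.

For (a), run Algorithm 1 with Algorithm 3 as the denoiser, and with
$$\Delta_*=\frac{16\cdot916\,\rho}{\kappa\gamma^2\phi^2},\qquad\Delta_0=\max(\beta\sqrt N,\Delta_*).$$
The bound $2\sqrt N\,\mathrm{err}_2(x)\le\Delta$ holds at the start. It is preserved by (14) and Lemma 4. At the end, $\mathrm{err}_2(x)\le\Delta_*/\sqrt N$.

For (b), first suppose $\beta\sqrt N\ge\rho/\kappa$. Run a single round from $x=0$ with $\Delta=\beta\sqrt N$. By Lemma 4 and (14),
$$\mathrm{err}_1(x)\le\frac{2\|\eta\|_2}{\gamma\sqrt N}\le\frac C\gamma\Big(\frac{\beta\rho}{\kappa\sqrt N}\Big)^{1/2}.$$
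Otherwise return $x=0$, whose error is at most $\beta$ and so obeys the same bound. Finally, $\beta/\kappa\le4b^2$. ∎

### A.4 Impossibility Result Proof

It suffices to prove the lower bounds of order $\sqrt{F/N}$ and $\sqrt{n/N}$ separately.

**The term $\sqrt{F/N}$.** Let $m=N/(3F)$ be the ballot size, and put $t=1/(2\sqrt m)$. Choose a set $A$ whose cut contains at least half of the edges. Compare $\theta=0$ with $\theta'=t\mathbf 1_A$.

Fix a ballot, and let $P$ and $Q$ be the laws of one good voter's answers under $\theta$ and $\theta'$. Both $\chi^2$-divergences between them are at most
$$\cosh(t/2)^{2m}-1\le e^{1/16}-1<0.065.$$
So their total variation distance is below $0.13$. Let $\nu$ be $\min(P,Q)$, normalized to a probability measure.

We claim that $\nu(T)\ge P(T)^3$ for every set $T$ of answers. First,
$$\sum\frac{P^2}{\min(P,Q)}=1+\sum_{P>Q}\Big(\frac{(P-Q)^2}Q+P-Q\Big)\le1.2.$$
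By Cauchy–Schwarz, $P(T)^2\le1.2\,\nu(T)$. This proves the claim when $P(T)\le1/2$. When $P(T)>1/2$, we have $\nu(T^c)\le(1-P(T))/0.87\le1-P(T)^3$.

The claim is exactly Hall's condition for coupling $X\sim P^{\otimes3}$ with $Z\sim\nu$ so that $Z\in\{X_1,X_2,X_3\}$ always. Such a coupling therefore exists, by max-flow min-cut. After permuting the coordinates at random, we have $Z=X_I$ for an index $I$ that is uniform and independent of $Z$.

The same construction works for $Q$. Gluing the two couplings along $(I,Z)$ gives $X\sim P^{\otimes3}$ and $X'\sim Q^{\otimes3}$ with $X_I=X'_I$ always.

Consider the report that places $Z$, $X_{I+1}$ and $X'_{I+2}$ in positions $I$, $I+1$ and $I+2$ modulo 3. It differs from $X$ in at most one ballot, and from $X'$ in at most one ballot. Under either score vector, the adversary samples this report conditionally on the true votes, independently for each triple.

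The learner then sees the same distribution in both cases. The two score vectors are at $\mathrm{err}_1$-distance at least $t/2$. So under one of them, the error is at least $t/4=\frac18\sqrt{3F/N}$ with probability at least $1/2$.

**The term $\sqrt{n/N}$.** This is Assouad's argument and needs no adversary. Each object takes part in $d=2N/n$ votes. Put $t=1/\sqrt d$ and draw $\theta$ uniformly from $\{0,t\}^n$.

Changing one coordinate of $\theta$ changes the law of the votes by at most $dt^2/8=1/8$ in Kullback–Leibler divergence, and so by at most $1/4$ in total variation. Hence every estimator has $\mathbb E|x_e-\theta_e|\ge3t/8$ for each $e$.

Suppose an algorithm had $\mathrm{err}_1\le t/16$ with probability at least $9/10$ for every $\theta$. Round its output to the nearest point of $\{0,t\}^n$ in the $\mathrm{err}_1$-distance. The expected error is then at most $t/8+2t/10<3t/8$, a contradiction. ∎

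### A.5 Proof of Corollary 10

Draw a uniformly random committee of $K'=\min(n,K)$ voters. By Hoeffding's inequality, its Byzantine fraction is at most $\frac12-\frac\epsilon4$, except with probability $e^{-\epsilon^2K'/8}$. Give each edge, independently, to $k$ distinct random members. No voter is asked about a pair twice.

By Chernoff and union bounds, two properties hold with probability $1-O(1/n)$. All degrees of $G(n,p)$ lie in $[np/2,3np/2]$, and at least $|A|np/4$ edges leave each set $A$ with $|A|\le n/2$. The conductance is then at least $1/6$, and $N\ge kn^2p/4$.

On a cut with $s$ edges, the Byzantine share of the votes exceeds $\frac12-\frac\epsilon8$ with probability at most $e^{-\epsilon^2s/32}$. A union bound over $A$ gives cut majority with $\gamma=\epsilon/4$, with probability $1-O(1/n)$. Theorem 7(a), with $F=n$ and $\delta=1/n$, yields
$$\mathrm{err}_2(x)\le\frac{Cb}{\epsilon^2\sqrt{knp}}.$$

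Output $\pi_i=e^{x_i}/\sum_je^{x_j}$. On $[0,\beta]^n$, the Jacobian of this map has norm at most $b/n$ and annihilates constant vectors. Since $\|\tilde\pi\|\ge n^{-1/2}$ and the degrees differ by a factor of at most 3,
$$\frac{\|\pi-\tilde\pi\|}{\|\tilde\pi\|}\le\sqrt3\,b\,\mathrm{err}_2(x).\qquad∎$$
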